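\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\score}{\dot{\ell}_0}
\newcommand{\Cn}{\widehat{C}_n}

\title{A short proof that tests based on adjacent ranks\\ have no local power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bickel (2022) showed that the empirical process of adjacent ranks is asymptotically independent of the score statistic of a smooth model through independence, provided that the score has no marginal components. Consequently Chatterjee's test, and the other tests built on this process, have no local power. We give a proof by symmetry. Exchanging two digits of every $X$ observation hardly changes the process, but replaces a discretized score statistic by a conditionally independent copy. The Cauchy--Schwarz inequality does the rest. The proof needs no linearization of the ranks, no central limit theorem for dependent variables, and no condition on the marginal components of the score.
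\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d.\ sample with continuous marginals. List the observations in increasing order of $X$, and let $r=(r_1,\dots,r_n)$ be the resulting sequence of $Y$ ranks. \citet{Chatterjee} introduced the coefficient
\begin{equation}\label{eq:chatterjee}
\Cn := 1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i| .
\end{equation}
It consistently estimates a parameter of \citet{Dette}, which equals $0$ exactly when $X$ and $Y$ are independent and $1$ exactly when $Y$ is a function of $X$. It therefore gives a consistent test of the hypothesis $H$ that $X$ and $Y$ are independent.

\citet{Shi} and \citet{CaoBickel} found that the power of this test nevertheless tends to its level along many alternatives at distance $n^{-1/2}$ from $H$. \citet[Theorem 2.3]{Bickel} traced this to the empirical process $S_n$ of the pairs $(r_i,r_{i+1})$. He showed that $S_n$ is asymptotically independent of the score statistic of any quadratic mean differentiable model whose score $\score$ satisfies
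\begin{equation}\label{eq:condition}
\E_0(\score\mid X)=\E_0(\score\mid Y)=0 ,
\end{equation}
and concluded that tests based on $S_n$ have no local power in such models.

These three proofs share a plan. The ranks are replaced by uniform variables through an asymptotic expansion, which for $\Cn$ is that of \citet{Angus}. A conditional or $m$-dependent central limit theorem gives joint normality with the score statistic. Finally, the limiting covariance is computed and found to vanish. With more analysis, and under smoothness conditions, \citet{Auddy} locate the detection boundary of $\Cn$, and \citet{Cai} do so for statistics with many neighbours.

In this paper we prove Bickel's theorem without any of the three steps. The asymptotic independence comes from a single property of $S_n$: it barely moves when $r$ is cut into a bounded number of blocks and the blocks are reordered. Condition \eqref{eq:condition} turns out to be unnecessary.

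Averaging over symmetries of a test to show that it lacks power is an idea of \citet{Cibisov}, developed by \citet{Lockhart}. Their work is the closest in method. They treat exactly invariant tests, such as symmetric functions of spacings, and control the average over permutations by a permutation central limit theorem. Here the invariance is only approximate, and we choose the symmetries so that the terms averaged are conditionally i.i.d. The exchange of coordinates which achieves this is borrowed from the usual proof of the zero--one law of \citet{HewittSavage}.

Sections \ref{sec:def} and \ref{sec:process} introduce the process. The theorem is stated and proved in Section \ref{sec:power}, and its scope is discussed in Section \ref{sec:discussion}.

\section{Tests based on adjacent ranks}

\subsection{Definitions}\label{sec:def}

For $n\ge2$ and $v_1,v_2\in[0,1]$, Bickel's process is
\begin{equation}\label{eq:Sn}
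S_n(v_1,v_2):=\sqrt n\,\Big(\frac1{n-1}\sum_{i=1}^{n-1}1(r_i\le nv_1,\ r_{i+1}\le nv_2)-v_1v_2\Big).
\end{equation}
We write $S_n[r]$ to display its dependence on $r$, and regard it as an element of $D=D[0,1]^2$ with the supremum norm $\|\cdot\|$. It takes finitely many values, so no question of measurability arises. We let $\mathrm{BL}$ denote the real functions, on $D$ or on $\R$, which are $1$-Lipschitz and bounded by $1$ in absolute value.

Call $r'$ a \emph{$B$-rearrangement} of $r$ if it is obtained by cutting $r$ into at most $B$ blocks of consecutive entries and concatenating the blocks in some order.

\subsection{The process of adjacent ranks}\label{sec:process}

A $B$-rearrangement replaces at most $B-1$ of the adjacent pairs, so it changes the sum in \eqref{eq:Sn} by at most $B-1$. Thus
\begin{equation}\label{eq:cut}
\|S_n[r']-S_n[r]\|\le \frac{2B}{\sqrt n}\qquad\text{for every $B$-rearrangement $r'$ of $r$.}
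\end{equation}

This is all that the asymptotic independence requires. To pass from Lipschitz functionals of $S_n$ to merely continuous ones, we also record its null limit.

\begin{proposition}\label{prop:null}
Under $H$, $S_n\dto S$, where $S$ is the centered Gaussian process with continuous paths and
\begin{equation}\label{eq:pillow}
\Cov\big(S(u_1,u_2),S(v_1,v_2)\big)=(u_1\wedge v_1-u_1v_1)(u_2\wedge v_2-u_2v_2).
\end{equation}
\end{proposition}

This is known from the theory of serial ranks \citep{GenestRemillard}. The appendix derives it in a few lines, again by cutting $r$, from the classical limit of the ordinary empirical copula.

We say that a real statistic $T_n$ is \emph{based on $S_n$} if, under $H$,
\begin{equation}\label{eq:based}
T_n=g(S_n)+o_p(1),
\end{equation}
where $g:D\to\R$ is measurable and is continuous at almost every path of $S$. Chatterjee's statistic is an example. The $i$th indicator in \eqref{eq:Sn} has integral $1-(r_i+r_{i+1}+|r_{i+1}-r_i|)/(2n)$ along the diagonal $v_1=v_2$, and summing over $i$ gives
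\begin{equation}\label{eq:diagonal}
\sqrt n\,\Cn=6\int_0^1S_n(v,v)\,dv+O(n^{-1/2}).
\end{equation}

\subsection{Power against local alternatives}\label{sec:power}

\subsubsection{The model and Le Cam's lemma}

Our assumptions are the following.
\begin{enumerate}[label=\Roman*.]
\item The observations have a Lebesgue density $h_\theta$, $|\theta|<1$, and $h_0(x,y)=f_0(x)g_0(y)$.
\item The model is differentiable in quadratic mean at $0$, with score $\score$:
\[
\iint\Big(\sqrt{h_\theta}-\sqrt{h_0}-\tfrac12\theta\score\sqrt{h_0}\Big)^2dx\,dy=o(\theta^2).
\]
\end{enumerate}
Let $P_{n,\theta}$ be the law of the sample. The assumptions imply $\E_0\score=0$ and $\tau^2:=\E_0\score^2<\infty$, so that under $P_{n,0}$
\[
L_n:=\frac1{\sqrt n}\sum_{i=1}^n\score(X_i,Y_i)\dto L\sim N(0,\tau^2).
\]
We use Le Cam's third lemma in the following form \citep[Theorems 7.2 and 6.6]{vdV}. Suppose that $\sqrt n\,\theta_n\to t\in\R$, and that real statistics $T_n$ satisfy $(T_n,L_n)\dto(T,L)$ under $P_{n,0}$. Then under $P_{n,\theta_n}$ the law of $T_n$ converges weakly to
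\begin{equation}\label{eq:lecam}
A\longmapsto \E\big[1(T\in A)\,e^{tL-t^2\tau^2/2}\big].
\end{equation}

A test with critical region $[T_n\ge t_n]$ has \emph{asymptotic level $\alpha$} if $P_{n,0}[T_n\ge t_n]\to\alpha$. It has \emph{no power} if also $P_{n,\theta_n}[T_n\ge t_n]\to\alpha$ for every sequence $\theta_n=O(n^{-1/2})$.

\subsubsection{Local power of tests based on $S_n$}

Here is Bickel's theorem, with hypothesis \eqref{eq:condition} removed.

\begin{theorem}\label{thm:main}
Assume I and II.
\begin{enumerate}[label=(\roman*)]
\item Under $P_{n,0}$, $S_n$ and $L_n$ are asymptotically independent:
\[
\sup_{\phi,\psi\in\mathrm{BL}}\big|\Cov\big(\phi(S_n),\psi(L_n)\big)\big|\longrightarrow0 .
\]
\item Under $P_{n,0}$, $(S_n,L_n)\dto(S,L)$ with $S$ and $L$ independent.
\item If $T_n$ is based on $S_n$ and $\theta_n=O(n^{-1/2})$, then $T_n\dto g(S)$ under $P_{n,\theta_n}$. Hence a test $[T_n\ge t_n]$ of asymptotic level $\alpha$ has no power, provided that its critical values do not accumulate at an atom of $g(S)$.
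\end{enumerate}
\end{theorem}

Until the proof of (iii) we work under $P_{n,0}$. Let $F_1$ be the cdf of $X$, and put $U_i=F_1(X_i)$ and $\bY=(Y_1,\dots,Y_n)$. The $U_i$ are i.i.d.\ uniform on $[0,1)$ and independent of $\bY$. Almost surely they are ordered as the $X_i$ are, and $X_i=F_1^{-1}(U_i)$. Fix an integer $m\ge2$, let $d_k(u)=\lfloor m^ku\rfloor \bmod m$ be the $k$th digit of $u$ in base $m$, and put
\[
\mathbf d_k=\big(d_k(U_1),\dots,d_k(U_n)\big).
\]
The vectors $\mathbf d_1,\mathbf d_2,\dots$ are i.i.d.\ and independent of $\bY$. The following lemma says that $S_n$ is nearly independent of the entire sample, once each $U_i$ has been rounded to its first digit.

\begin{lemma}\label{lem:digits}
For $\phi\in\mathrm{BL}$, any measurable $z$ with $|z|\le1$, and any integer $K\ge1$,
\[
\big|\Cov\big(\phi(S_n),z(\mathbf d_1,\bY)\big)\big|\le\frac{2m^K}{\sqrt n}+\frac1{\sqrt K}.
\]
\end{lemma}

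\noindent\textbf{Proof:} Put $w(r)=\phi(S_n[r])-\E\phi(S_n)$ and $Z_k=z(\mathbf d_k,\bY)$. The covariance is $\E[w(r)Z_1]$.

For $k\le K$, exchange the first and $k$th digits of every $U_i$, leaving $\bY$ alone. This operation permutes the $m^K$ intervals $[jm^{-K},(j+1)m^{-K})$, moving each by a translation. So the new sample has the same law as the old, and its rank sequence $r^{(k)}$ is an $m^K$-rearrangement of $r$. Its vector of first digits is $\mathbf d_k$. Therefore
\[
\E[w(r)Z_1]=\E[w(r^{(k)})Z_k],
\]
and by \eqref{eq:cut} the right side is within $2m^K/\sqrt n$ of $\E[w(r)Z_k]$. Averaging over $k$, with $\bar Z=K^{-1}\sum_{k=1}^KZ_k$, gives
\[
\big|\E[w(r)Z_1]-\E[w(r)\bar Z]\big|\le \frac{2m^K}{\sqrt n}.
\]

Now condition on $\bY$. The $U_i$ put the observations in uniformly random order, so $r$ is still a uniform permutation, and $w(r)$ has conditional mean $0$ and variance at most $1$. The $Z_k$ are conditionally i.i.d., so $\Var(\bar Z\mid\bY)\le1/K$. By the Cauchy--Schwarz inequality,
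\[
\big|\E[w(r)\bar Z\mid\bY]\big|=\big|\Cov(w(r),\bar Z\mid\bY)\big|\le \frac1{\sqrt K}.
\]
Taking expectations completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:} (i) Let $L_{n,m}$ be obtained from $L_n$ by replacing each $\score(X_i,Y_i)$ by its conditional expectation given $(\lfloor mU_i\rfloor,Y_i)$. The errors are i.i.d.\ with mean $0$, so
\[
\E(L_n-L_{n,m})^2=\E\Big(\score(X_1,Y_1)-\E\big[\score(X_1,Y_1)\,\big|\,\lfloor mU_1\rfloor,Y_1\big]\Big)^2=:\epsilon_m^2
\]
does not depend on $n$. By $L_2$ martingale convergence, $\epsilon_m\to0$ as $m\to\infty$ through the powers of $2$. Replacing $\psi(L_n)$ by $\psi(L_{n,m})$ changes the covariance by at most $\epsilon_m$, and $\psi(L_{n,m})$ is a function of $(\mathbf d_1,\bY)$. Lemma \ref{lem:digits} therefore gives
\[
\big|\Cov\big(\phi(S_n),\psi(L_n)\big)\big|\le\epsilon_m+\frac{2m^K}{\sqrt n}+\frac1{\sqrt K}.
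\]
Let $n\to\infty$, and then let $K,m\to\infty$.

(ii) Each of $S_n$ and $L_n$ converges to a tight limit, so the pair is asymptotically tight. By (i), every subsequential limit of its law is the product of the two marginal limits.

(iii) It suffices to argue along subsequences, so suppose that $\sqrt n\,\theta_n\to t$. By (ii) and the continuous mapping theorem, $(T_n,L_n)\dto(g(S),L)$ under $P_{n,0}$, with independent coordinates. Since $\E e^{tL-t^2\tau^2/2}=1$, the law \eqref{eq:lecam} is that of $g(S)$. For the last claim, pass to a further subsequence on which $t_n\to c\in[-\infty,\infty]$. As $c$ is not an atom, the level and the power both tend to $P[g(S)\ge c]$. \qed

\subsubsection{Local power of $\Cn$}

By \eqref{eq:diagonal}, the theorem applies to $\sqrt n\,\Cn$ with $g(s)=6\int_0^1s(v,v)\,dv$. By \eqref{eq:pillow}, $g(S)$ is centered normal with variance $36\iint(u\wedge v-uv)^2\,du\,dv=2/5$. We obtain the following, which contains Proposition 2.3 of \citet{Bickel}.

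\begin{proposition}\label{prop:chatterjee}
Assume I and II. If $\theta_n=O(n^{-1/2})$, then $\sqrt n\,\Cn\dto N(0,2/5)$ under $P_{n,\theta_n}$. Thus Chatterjee's test has no power.
\end{proposition}

\noindent\textbf{Remark:} Bickel's statement assumes that the test statistic has a null limit. Under that assumption, Proposition \ref{prop:null} is not needed at all when $g$ is Lipschitz. Part (i) then shows directly that $(T_n,L_n)$ has a limit with independent coordinates, and \eqref{eq:lecam} applies. Besides $\sqrt n\,\Cn$, this covers $12\iint S_n$, $\|S_n\|$ and $(\iint S_n^2)^{1/2}$, the adjacent rank versions of the Spearman, Kolmogorov and Blum--Kiefer--Rosenblatt statistics.

\subsection{Discussion}\label{sec:discussion}

1) Bickel does not define the phrase ``based on $S_n$''. Definition \eqref{eq:based} and the proviso on atoms spell out what his weak convergence argument requires, and neither can simply be omitted. The jumps of $S_n$ determine $r$, so Spearman's ordinary rank correlation $\widehat\rho_n$ is a function of $S_n$. Yet the test $[\sqrt n\,\widehat\rho_n\ge c]$ has local power in the model $h_\theta=1+\theta(2x-1)(2y-1)$ on $[0,1]^2$, which satisfies \eqref{eq:condition}. So some continuity is needed. Written as $[\widehat\rho_n\ge c/\sqrt n]$, the same test satisfies \eqref{eq:based} with $g=0$, but its critical values tend to an atom.

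\smallskip
\noindent 2) For scores of the form $a(X)+b(Y)$, Bickel leaves open the possibility that $\Cn$ has power, and argues through his Proposition 2.4 that such power would be misleading. By Proposition \ref{prop:chatterjee} this case does not arise. His positive result on the ordinary Blum--Kiefer--Rosenblatt test is a separate theorem, which we have not treated.

\smallskip
\noindent 3) The proof of (i) applies to any rank statistic which changes by $o(1)$, uniformly in $r$, under $B$-rearrangements for each fixed $B$. Examples are the centered sums $n^{-1/2}\sum_iq_n(r_i,\dots,r_{i+p})$ with uniformly bounded $q_n$ and $p=o(\sqrt n)$. On the other hand, the proof does not give the $n^{-1/4}$ detection boundary of \citet{Auddy}.

\smallskip
\noindent 4) Lemma \ref{lem:digits} can be read in the light of the principle that a test has appreciable local power in only a few orthogonal directions \citep{Janssen}. A test based on adjacent ranks does nearly as well against each digit exchange of an alternative as against the alternative itself. Power in one direction would thus give it the same power in arbitrarily many.

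\appendix

\section{Proof of Proposition \ref{prop:null}}

We use the classical limit theorem for the empirical copula under independence, due to Deheuvels; see \citet{FRW}. In terms of ranks it says that, if $\sigma$ is a uniform permutation of $\{1,\dots,n\}$, then
\[
G_n(v_1,v_2):=\sqrt n\,\Big(\frac1n\sum_{j=1}^n1(j\le nv_1,\ \sigma(j)\le nv_2)-v_1v_2\Big)
\]
converges weakly to $S$ in the supremum norm. (The version defined by empirical quantiles differs from $G_n$ by at most $2/\sqrt n$.)

Cut $r$ before each entry that exceeds all earlier ones, and read each block as a cycle of a permutation $\sigma$. The map $r\mapsto\sigma$ is the R\'enyi--Foata bijection \citep[Section 1.3]{Stanley}. To invert it, start each cycle at its largest element and list the cycles in increasing order of these elements. Under $H$, $r$ is uniform, and hence so is $\sigma$. Position $i$ starts a block with probability $1/i$, so the number $N$ of blocks satisfies $\E N\le1+\log n$.

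We have $\sigma(r_i)=r_{i+1}$ unless $r_i$ ends a block. So the $n-1$ pairs $(r_i,r_{i+1})$ and the $n$ pairs $(j,\sigma(j))$ have $n-N$ members in common, and
\[
\|S_n-G_n\|\le\frac{N+1}{\sqrt n}=o_p(1).
\]
The proposition follows. \qed

\medskip
\noindent\textbf{Remark:} For the single statistic $\Cn$, a reduction of this kind, using a different bijection, appears in Lemma 4.8 of \citet{CaoBickel}.

\end{document}
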